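# Falsifying Exponentially Many Specifications: Optimal Intervals in a Gaussian Model, and Their Hardness under Learning With Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain, Oberst, Shih and Sontag (2022) extrapolate beyond a randomized trial by discarding the observational estimators that disagree with it and combining the remaining intervals. We ask how far their method, ExPCS, can be improved when $p$ binary analytic choices generate $2^p$ candidate estimators. In our model the choices have additive Gaussian effects, the candidates' population values are known, and the trial reports only $d$ subgroup effects. Procedures must have coverage $1-\alpha$ on every instance, and our asymptotic lower bounds hold with probability at least $1-2\alpha-o(1)$.

For $d\log p=o(p)$, we determine the shortest possible interval up to $o(p)$, as an explicit function of the trial's precision, and show that ExPCS attains it. However, ExPCS enumerates all the candidates. Assuming that Learning With Errors is hard, we show that a trial of polynomial size lets a polynomial-time procedure improve on a simple linear bias correction by only $O(d\log p)+o(p)$. Under this assumption, there are trials of polynomial size for which ExPCS returns a single point, while every efficient procedure returns an interval almost as long as the one obtained by ignoring the trial.

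## 1 Introduction

Randomized controlled trials (RCTs) exclude many of the patients who later receive a treatment. Effects in those patients must be estimated from observational data, where reasonable analyses often disagree. Hussain et al. [1] assume that at least one candidate analysis is correct. They test every candidate on the subgroups covered by the RCT (the *validation effects*). For an uncovered subgroup (the *extrapolated effect*), they report an interval containing the intervals of all the survivors.

Their theorem concerns a fixed list of candidates. It guarantees asymptotic coverage, and it shows that a candidate with validation bias is eventually rejected. But the assumption that some candidate is correct is most credible when the list is long, and natural lists are very long.

**Example 1.1 (Confounder or mediator?).** A registry contains $p$ clinical measurements taken around the start of treatment. A measurement that influenced the prescription should be adjusted for. One that already reflects the treatment should not. If the timing is unknown, there are $2^p$ candidate adjustment sets. A published RCT reports effects in $d$ subgroups, and we would like to use it to narrow down the effect in a subgroup it excluded.

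*We study what an RCT can contribute in this situation, both with and without limits on computation.* We use an additive model that Example 1.1 realizes exactly, and we require coverage on every instance. There are three results.

1. **The optimal length (Theorem 3.1).** On Gaussian instances with $d\log p=o(p)$, the optimal length is $(2t(\kappa)+o(1))p$. Here $\kappa$ measures the trial's precision and $t$ is explicit. ExPCS attains this length, so no other test or combination rule improves it at order $p$.
2. **A bound for arbitrary trials (Theorem 3.2).** Suppose the extrapolated effect has an independent additive Gaussian component. A trial that distinguishes only $M$ classes of candidates then removes at most about $\sqrt{2\pi}\log M$ from the length $\sqrt{8/\pi}\,p$ due to that component.
3. **A computational barrier (Theorem 4.1).** Assume that Learning With Errors (LWE) is hard. On Gaussian instances with a trial of any polynomial size, a polynomial-time procedure removes at most $18\,d\log p+o(p)$ from that length. This holds even where ExPCS removes all of it.

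The third result applies to every efficient procedure with valid coverage, whether or not it tests individual candidates. It also describes the procedure's length on typical instances.

## 2 Setup and Motivating Example

### 2.1 Notation and Assumptions

A *specification* is a vector $x\in Q:=\{-1,1\}^p$. An *instance* is a pair $(B,b)\in\mathbb R^{d\times p}\times\mathbb R^p$. The estimator with specification $x$ has population value $Bx$ in the $d$ validation subgroups and $b\cdot x$ in the extrapolated subgroup.

We fix $\alpha\in(0,1/2)$. Logarithms are natural, and limits are taken as $p\to\infty$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_a=\Phi^{-1}(1-a)$.

**Assumption 2.1 (One correct specification).** For some unknown $x^*\in Q$, the validation effects are $Bx^*$ and the extrapolated effect is $b\cdot x^*$. The RCT reports
$$R\sim\mathcal N(Bx^*,s^2I_d),$$
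where $s\in(0,1]$ is known.

This is an exactly Gaussian version of Assumptions 2.2–2.4 of [1], with no observational sampling error.

**Definition 2.1 (Valid procedure).** A procedure is a possibly randomized map from $(B,b,R)$ to an interval $\hat C$, whose length we denote by $|\hat C|$. It is *valid* if
$$\mathbb P(b\cdot x^*\in\hat C)\ge1-\alpha\quad\text{for every }(B,b)\text{ and every }x^*.$$

We evaluate the length of valid procedures on random instances.

**Assumption 2.2 (Gaussian instances).** The entries of $B$ are independent $\mathcal N(0,1)$ variables, and
$$b=B^\top\lambda+g,\qquad g\sim\mathcal N(0,I_p),$$
for a known deterministic $\lambda$ with $\|\lambda\|_2=O(1)$. The vector $x^*$ is uniform on $Q$, and $B,g,x^*$ are independent.

The term $B^\top\lambda$ is the part of each choice's influence that can be predicted from the validation subgroups. The term $g$ is specific to the extrapolated subgroup.

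### 2.2 Confounders and Mediators

Every instance arises from Example 1.1.

**Proposition 2.1.** For every $(B,b)$ there are causal models $(\mathcal M_x)_{x\in Q}$ for a subgroup $G$, covariates $Z_1,\dots,Z_p$, a binary treatment $A$ and an outcome $Y$, with the following properties.

1. All the models have the same observational distribution. Adjusting for $S(x)=\{j:x_j=-1\}$ gives the contrasts $(Bx,b\cdot x)$.
2. In $\mathcal M_x$, the covariates in $S(x)$ are confounders, the others are mediators, and the subgroup effects are $(Bx,b\cdot x)$.
3. There is a balanced trial of size $N_0$ in the validation subgroups, recording $(G,A,Y)$, for which $R$ is sufficient. Here $s^2=4d\omega^2/N_0$, where $\omega^2$ is the outcome variance.

All proofs are in Appendix A. By the first property, a procedure that knows $(B,b)$ can simulate observational samples. Our lower bounds therefore also apply to procedures that only have such samples. On Gaussian instances we can take $\omega=3p$ with probability tending to one, so that
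$$N_0=36\,dp^2/s^2.\tag{1}$$

### 2.3 Three Valid Procedures

*Simple Union* [1] ignores the RCT and returns $[-\|b\|_1,\|b\|_1]$.

*ExPCS* (Algorithm 1 of [1]) returns the convex hull of
$$\{b\cdot x:\ x\in Q,\ \|R-Bx\|_\infty\le zs\},\qquad z:=z_{\alpha/(4d)}.$$
It is valid because $x^*$ survives with probability at least $1-\alpha/2$.

*Linear Correction* returns
$$\lambda\cdot R\ \pm\ \big(\|b-B^\top\lambda\|_1+z_{\alpha/2}\,s\|\lambda\|_2\big).$$
It is valid because $b\cdot x^*-\lambda\cdot R$ is normal with mean $(b-B^\top\lambda)\cdot x^*$ and variance $s^2\|\lambda\|_2^2$. Under Assumption 2.2 its length is $(\sqrt{8/\pi}+o_P(1))p$. For $\lambda=0$ it equals Simple Union.

## 3 Statistical Limits of Falsification

Let $\xi\sim\mathcal N(0,1)$. For $\beta>0$, define
$$\psi(\beta)=\mathbb E\log(2\cosh\beta\xi),\qquad \mu(\beta)=\mathbb E[\xi\tanh\beta\xi],\qquad H(\beta)=\psi(\beta)-\beta\mu(\beta).$$
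If $h$ denotes binary entropy, then $H(\beta)=\mathbb E\,h\big((1+\tanh\beta\xi)/2\big)$. As $\beta$ grows, $H$ decreases continuously from $\log2$ to $0$, while $\mu$ increases continuously from $0$ to $\sqrt{2/\pi}$. We can therefore define a continuous function $t$ by
$$t(H(\beta))=\mu(\beta),\qquad t(0)=\sqrt{2/\pi},\qquad t(\kappa)=0\ \text{ for }\kappa\ge\log2.$$

**Theorem 3.1 (Optimal length).** Let Assumptions 2.1 and 2.2 hold, with
$$d\log p=o(p),\qquad \frac dp\log\frac1s\to\kappa\in[0,\infty).$$
Then the following hold for every $\eta>0$.

1. Every valid procedure satisfies
$$\liminf\ \mathbb P\big(|\hat C|\ge(2t(\kappa)-\eta)p\big)\ge1-2\alpha.$$
2. ExPCS satisfies
$$\mathbb P\big(|\hat C|\le(2t(\kappa)+\eta)p\big)\to1.$$

By (1), $\kappa$ is the limit of $d\log N_0/(2p)$. A fraction of about $e^{-\kappa p}$ of the specifications is indistinguishable from $x^*$, because their errors cancel in the validation subgroups. The errors need not cancel in the extrapolated subgroup, and $t(\kappa)$ measures how large they can be there.

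**Remark 3.1.** The first gains from falsification are small. As $\beta\to\infty$, rescaling the defining integrals gives $t(0)-\mu(\beta)\sim t(0)\pi^2/(24\beta^2)$ and $H(\beta)\sim t(0)\pi^2/(12\beta)$. Hence
$$t(\kappa)/t(0)=1-3\kappa^2/\pi+o(\kappa^2)\qquad(\kappa\to0).$$
A trial can thus reject all but an exponentially small fraction of the candidates and barely shorten the interval.

The next bound needs no model for the validation effects or the trial data.

**Theorem 3.2 (Arbitrary trials).** Let the trial data have an arbitrary fixed law $P_x$ when $x^*=x$. Suppose that $Q$ can be partitioned into at most $M$ classes such that $\mathrm{TV}(P_x,P_{x'})\le\delta$ within each class. Let the extrapolated effect be $u(x^*)+g\cdot x^*$, where $u$ is any fixed function.

Consider a procedure that knows $g$ and has coverage $1-\alpha$ for every $g$ and $x^*$. Draw $g\sim\mathcal N(0,I_p)$ and an independent uniform $x^*$. Then for every $y>0$, with probability at least $1-2\alpha-2\delta-2e^{-y}$,
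$$|\hat C|\ \ge\ \sqrt{8/\pi}\,p-\sqrt{2\pi}\,(\log M+y)-\sqrt{8py}.$$

For $d$ normally distributed subgroup estimates with polynomially bounded means, we can take $\delta=1/p$ and $\log M=O(d\log(dp/s))$. The bound therefore allows a large gain from a sufficiently precise trial. We show next that efficient procedures cannot realize that gain.

## 4 Computational Limits of Falsification

A procedure is *efficient* if it is computed by randomized circuits of size polynomial in $p$, with inputs rounded to polynomially many bits. We use the standard decision LWE assumption [2].

**Assumption 4.1 (LWE).** Let $W\in\mathbb Z_q^{n\times m}$ and $v\in\mathbb Z_q^n$ be uniform, and let $e\sim\mathcal N(0,nq^{-2}I_m)$, all independent. For every constant $C$ and all $m,q\le n^C$, no circuits of size $n^C$ distinguish
$$\big(W,\ W^\top v/q+e \bmod 1\big)\quad\text{from}\quad\big(W,\ \mathrm{Unif}[0,1)^m\big)$$
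with advantage $n^{-C}$ for infinitely many $n$.

The *quasi-polynomial version* allows $q$ and the circuit size to be as large as $\exp((\log n)^C)$. Both versions are supported by quantum reductions from worst-case lattice problems [2, 3].

**Theorem 4.1 (Efficient procedures).** Let Assumptions 2.1, 2.2 and 4.1 hold. Suppose that $d\le p$ and that $1/s$ is bounded by a polynomial in $p$. Then every valid efficient procedure satisfies, for every $\eta>0$,
$$\liminf\ \mathbb P\Big(|\hat C|\ge\big(\sqrt{8/\pi}-\eta\big)p-18\,d\log p\Big)\ge1-2\alpha.$$
Under the quasi-polynomial version of Assumption 4.1, the same holds when $1/s$ and the size of the procedure are quasi-polynomial.

The bound does not depend on $s$. In particular, the constant 18 does not depend on the degree of the polynomial that bounds the trial size.

The proof changes the low-order digits of $B$ so that the trial distinguishes at most $p^{7d}$ classes. On the changed instance, Theorem 3.2 forces a long interval. An efficient procedure cannot detect the change, so it also returns a long interval on the Gaussian instance.

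**Corollary 4.1 (Gap between efficient and unrestricted procedures).** Let Assumptions 2.1 and 2.2 hold.

1. Fix $\varepsilon>0$, and let $d=\lfloor\varepsilon p/\log p\rfloor$ and $s=p^{-1/\varepsilon}$, so that $N_0$ is polynomial in $p$. ExPCS returns the single point $b\cdot x^*$ with probability at least $1-\alpha/2-o(1)$. Under Assumption 4.1, every valid efficient procedure has length at least $(\sqrt{8/\pi}-19\varepsilon)p$ with probability at least $1-2\alpha-o(1)$.
2. Fix $\kappa\ge0$, and let $d=\lfloor p/\log^2p\rfloor$ and $s=\exp(-\kappa\log^2p)$. In the sense of Theorem 3.1, the optimal length is $2t(\kappa)p$. Under the quasi-polynomial version of Assumption 4.1, the optimal length among efficient procedures is $2t(0)p$, and Linear Correction attains it.

When $\lambda=0$, the second part says that an efficient procedure does no better, at order $p$, than one that never looks at the RCT.

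## 5 Related Work

**Benchmarking against trials.** Work following [1] develops tests of a single observational study, based on conditional moment restrictions [4] or aimed at small subgroups [5]. Fawkes et al. [6] prove statistical impossibility results for validating a study. We grant that one candidate is correct and study the length of the extrapolated interval. Linear Correction is in the spirit of Kallus et al. [7].

**Many adjustment sets.** Triantafillou and Cooper [8] score adjustment sets using limited experimental data. Ghosh and Rothenhäusler [9] also assume that one candidate set is valid, and reconcile the candidates by reweighting the target population. Okubo [10] organizes specifications by the contested causal roles of the covariates. We are not aware of an earlier formula for the optimal extrapolated interval, or of an average-case computational lower bound on its length.

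**Binary vectors and random weights.** The point $\kappa=\log2$ is the familiar counting threshold from number partitioning and regression with binary coefficients [11, 12], and we do not claim it as new. Theorem 3.1 determines the optimal length throughout the range below it. Lemma A.2 is a Gaussian case of the inequalities of Barvinok and Samorodnitsky [13], and we include a direct proof. The two-point argument for intervals is standard [14]. Strengthening a weak second-moment bound by concentration goes back to Frieze [15].

**Computational lower bounds.** Pseudorandom matrices that lose information about their input come from lattice cryptography [16, 17, 18], and our construction adapts that idea. Lattice assumptions have been used for Gaussian learning problems [19, 20] and for finding solutions of the symmetric perceptron [21]. Deriving hardness of certification from undetectably planted instances is also an established method [22, 23]. Here the planted structure must supply alternatives to a typical $x^*$ at both extremes of an independent linear functional. Theorem 3.2 provides these alternatives.

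## 6 Discussion and Limitations

On Gaussian instances with $d\log p=o(p)$, ExPCS is optimal at order $p$. Under LWE, in the regimes of Corollary 4.1, no efficient replacement keeps both its coverage and its length. A shortcut that returns much shorter intervals, for example by searching only part of the candidate list, must undercover on some instance.

The results have several limitations. Theorems 3.1 and 4.1 are asymptotic and use an additive Gaussian model. The upper bounds use exact observational values. In Theorem 3.1, a positive $\kappa$ requires a trial of superpolynomial size, and the polynomial in Corollary 4.1 has large degree when $\varepsilon$ is small. Theorem 4.1 needs coverage on pseudorandom instances, so it does not cover procedures that are valid only for most Gaussian matrices. It is also vacuous when $d$ is much larger than $p/\log p$.

Finally, the lower bounds depend on what the RCT reports. In the models of Proposition 2.1, a trial that also records $Z$ identifies each mediator by comparing its mean across arms. Reporting the contested covariates can therefore be worth far more than enlarging the trial.

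## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

Index the extrapolated subgroup by $0$. Write $B_0=b$, and let $B_1,\dots,B_d$ be the rows of $B$. Let $\Delta=p^{-1/2}$, and choose $\omega$ with $\omega^2>4p\|B_i\|_2^2$ for $1\le i\le d$. For Gaussian $B$ with $d\le p$, the choice $\omega=3p$ works with probability tending to one.

In the observational population, let $G$ be uniform on $\{0,\dots,d\}$, let $A$ be an independent fair coin, and put $\bar A=A-1/2$. Set
$$Z_j=\Delta\bar A+\zeta_j,\qquad Y=\sum_jB_{Gj}\Big(\frac{2Z_j}{\Delta}-\bar A\Big)+\epsilon_G.\tag{2}$$
The errors are independent centered normals. Each $\zeta_j$ and $\epsilon_0$ has variance $1$, and $\epsilon_i$ has variance $\omega^2-4p\|B_i\|_2^2$ for $i\ge1$.

**(1)** The covariates are independent given $A$. In the adjusted contrast for group $i$, an adjusted covariate therefore contributes $-B_{ij}$. An unadjusted covariate contributes $2B_{ij}-B_{ij}=B_{ij}$. The total is $B_i\cdot x$.

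**(2)** In $\mathcal M_x$, first draw $Z_{S(x)}$ from its marginal law, and then draw $A$ from its conditional law given $Z_{S(x)}$. Use (2) as structural equations for $Y$ and the remaining covariates. This reproduces the observational distribution and gives $Y_1-Y_0=B_G\cdot x$.

**(3)** Let the trial population have $Z_{S(x)}\sim\mathcal N(0,I)$. Assign $N_0/(2d)$ patients to each arm of each validation group. In group $i$, the outcome given $A$ is $\mathcal N(\bar A\,B_i\cdot x,\omega^2)$. The differences of arm means are sufficient, and they have variance $4d\omega^2/N_0$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1 (Indistinguishable specifications).** Let $\theta(x)$ be the extrapolated effect when $x$ is correct, and let $\hat C$ have coverage $1-\alpha$ for every $x$. Suppose that $\mathrm{TV}(P_x,P_{x^*})\le\delta$ for every $x$ in a nonempty set $\mathcal A$. Then
$$P_{x^*}\Big(|\hat C|\ge\max_{\mathcal A}\theta-\min_{\mathcal A}\theta\Big)\ge1-2\alpha-2\delta.$$

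*Proof.* For each $x\in\mathcal A$ we have $P_{x^*}(\theta(x)\notin\hat C)\le\alpha+\delta$. Apply this to a maximizer and a minimizer of $\theta$. ∎

**Lemma A.2 (Gaussian width in the cube; cf. [13]).** For every nonempty $\mathcal A\subseteq Q$,
$$\mathbb E\max_{x\in\mathcal A}g\cdot x\ \ge\ \sqrt{2/\pi}\,p-\sqrt{\pi/2}\,\log\frac{2^p}{|\mathcal A|}.$$

*Proof.* Let $I(r)=\varphi(\Phi^{-1}(r))$, with $I(0)=I(1)=0$. Then $I''=-1/I$ on $(0,1)$.

Put $c=\sqrt{8/\pi}$ and $F(r)=I(r)-cr(1-r)$. We have $F(0)=F(1/2)=F'(1/2)=0$. On $(0,1/2]$, the function $F''=2c-1/I$ increases from $-\infty$ to a positive value. So $F$ is first concave and then convex. It is nonnegative on the convex part because of its tangent at $1/2$. It is then nonnegative on the concave part because it is nonnegative at both endpoints. By symmetry, $I(r)\ge cr(1-r)$ on $[0,1]$.

Now let
$$D(r)=2I(r)-\sqrt{2/\pi}+\sqrt{\pi/2}\,(\log2-h(r)).$$
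Then $D(1/2)=D'(1/2)=0$, and
$$D''(r)=-\frac2{I(r)}+\frac{\sqrt{\pi/2}}{r(1-r)}\ge0.$$
Hence $D\ge0$.

We construct a uniform element $X$ of $\mathcal A$ from $g$, one coordinate at a time. Let $r_j$ be the conditional probability, under the uniform law on $\mathcal A$, that coordinate $j$ equals $1$ given $X_1,\dots,X_{j-1}$. Set $X_j=1$ if $g_j>\Phi^{-1}(1-r_j)$, and $X_j=-1$ otherwise.

Then $\mathbb E[g_jX_j]=2\,\mathbb E I(r_j)$, and the chain rule for entropy gives $\sum_j\mathbb E h(r_j)=\log|\mathcal A|$. Summing the inequalities $\mathbb E D(r_j)\ge0$ gives the stated lower bound for $\mathbb E[g\cdot X]$, and hence for the maximum. ∎

*Proof of Theorem 3.2.* The classes with fewer than $2^pe^{-y}/M$ elements contain at most $2^pe^{-y}$ points in total. So with probability at least $1-e^{-y}$, the class $\mathcal A$ of $x^*$ satisfies
$$\log(2^p/|\mathcal A|)\le\log M+y.$$
Condition on such an $x^*$, and let $\Omega(g)$ be the range of $u(x)+g\cdot x$ over $\mathcal A$. Since $g$ and $-g$ have the same law,
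$$\mathbb E\,\Omega=\mathbb E\Big[\max_{\mathcal A}\big(u(x)+g\cdot x\big)+\max_{\mathcal A}\big(-u(x)+g\cdot x\big)\Big]\ge2\,\mathbb E\max_{\mathcal A}g\cdot x.$$
By Lemma A.2, this is at least $\sqrt{8/\pi}\,p-\sqrt{2\pi}(\log M+y)$.

The function $\Omega$ is $2\sqrt p$-Lipschitz. Gaussian concentration therefore gives $\Omega\ge\mathbb E\Omega-\sqrt{8py}$ with probability at least $1-e^{-y}$. Applying Lemma A.1 conditionally on $(g,x^*)$ completes the proof. ∎

### A.3 Proof of Theorem 3.1

**Lemma A.3 (Counting extreme specifications).** Fix $\beta,\varepsilon>0$. With probability tending to one,
$$\#\{x:g\cdot x\ge(\mu(\beta)+\varepsilon)p\}\le e^{(H(\beta)-\beta\varepsilon/2)p},\tag{3}$$
$$\#\{x:g\cdot x\ge(\mu(\beta)-\varepsilon)p\}\ge e^{(H(\beta)-2\beta\varepsilon)p}.\tag{4}$$

*Proof.* By the law of large numbers,
$$\sum_xe^{\beta g\cdot x}=\prod_j2\cosh(\beta g_j)=e^{(\psi(\beta)+o_P(1))p}.$$
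Each point counted in (3) contributes at least $e^{\beta(\mu(\beta)+\varepsilon)p}$ to this sum, which proves (3).

Under the probability measure on $Q$ proportional to $e^{\beta g\cdot x}$, the coordinates are independent with means $\tanh(\beta g_j)$. Thus $g\cdot x$ has mean $(\mu(\beta)+o_P(1))p$ and variance at most $\|g\|_2^2$. By Chebyshev's inequality, the set where $|g\cdot x-\mu(\beta)p|\le\varepsilon p$ has mass at least $1/2$, with probability tending to one. Each of its points has mass at most $e^{(-H(\beta)+\beta\varepsilon+o_P(1))p}$. This proves (4). ∎

Write $t=t(\kappa)$ and fix a small $\varepsilon>0$.

**Proof of part 2.** Condition on $(g,x^*)$, and let $x\ne x^*$. The coordinates of $R-Bx$ are independent centered normals with variance at least $4$. Therefore
$$\mathbb P(x\text{ survives}\mid g,x^*)\le\Big(\frac{2zs}{\sqrt{8\pi}}\Big)^d\le(zs)^d.\tag{5}$$
Since $z\le\sqrt{2\log(4d/\alpha)}$, the right side is at most $e^{-(\kappa-o(1))p}$.

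Suppose $\kappa>0$. Choose $\beta>0$ with $H(\beta)\le\kappa$ and $\mu(\beta)\le t+\varepsilon$. By (3) and the symmetry $x\mapsto-x$, with probability tending to one at most $2e^{(\kappa-\beta\varepsilon/2)p}$ points satisfy $|g\cdot x|\ge(t+2\varepsilon)p$. By (5) and a union bound, with probability tending to one none of these points survives, except possibly $x^*$. But $g\cdot x^*=O_P(\sqrt p)$.

So with probability tending to one, every survivor has $|g\cdot x|\le(t+2\varepsilon)p$. For $\kappa=0$, the same conclusion follows from $|g\cdot x|\le\|g\|_1$.

Finally, any two survivors satisfy $|\lambda\cdot B(x-x')|\le2zs\|\lambda\|_1=o(p)$. The length is therefore at most $(2t+4\varepsilon+o(1))p$. ∎

**Proof of part 1.** There is nothing to prove if $\kappa\ge\log2$, so assume $\kappa<\log2$.

*Proof sketch.* We form classes of specifications that the trial cannot distinguish. A second-moment bound shows that the class of $x^*$ contains an extreme point with probability $e^{-o(p)}$ over the signs of $g$. Concentration then raises this probability to $1-o(1)$.

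**Stage 1: Partitioning the specifications.** Tile $\mathbb R^d$ with half-open cubes of side $\ell=s/(p\sqrt d)$. Write $x\sim x'$ if $Bx$ and $Bx'$ lie in the same cube. We have
$$\mathrm{TV}\big(\mathcal N(Bx,s^2I),\mathcal N(Bx',s^2I)\big)\le\|B(x-x')\|_2/s,\tag{6}$$
so each class has total variation diameter at most $1/p$.

With probability tending to one, $\max_{ij}|B_{ij}|\le p$. On this event the number of classes is at most
$$M:=(4p^2/\ell)^d.\tag{7}$$
Our assumptions give $M=e^{(\kappa+o(1))p}$ and $M\ell^d=e^{o(p)}$. As in (5), for fixed $x\ne x'$ we have $\mathbb P(x\sim x')\le\ell^d$.

**Stage 2: A second-moment bound.** Write $g_j=\sigma_ja_j$ with $a_j=|g_j|$. The sign vector $\sigma$ is uniform on $Q$ and independent of $(a,B,x^*)$. Define
$$\mathcal T=\{w\in Q:a\cdot w\ge(t-\varepsilon)p\}.$$
Choose $\beta$ with $H(\beta)>\kappa$ and $\mu(\beta)>t-\varepsilon/2$. The count in (4) is unchanged when $g$ is replaced by $a$. Applying (4) with a sufficiently small tolerance shows that $|\mathcal T|\ge M$ with probability tending to one. Also $\|a\|_2^2\le2p$ with probability tending to one. Condition on an $a$ with both properties.

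Multiply elements of $Q$ coordinatewise, and set $\rho(v)=|\mathcal T\cap v\mathcal T|$. Then $\sum_v\rho(v)=|\mathcal T|^2$. Hence
$$L(x):=\sum_{x'\sim x,\ x'\ne x}\rho(xx')\qquad\text{satisfies}\qquad \mathbb E_BL(x)\le\ell^d|\mathcal T|^2.$$
Call $x$ *light* if $L(x)\le p\,\ell^d|\mathcal T|^2$. By Markov's inequality, $x^*$ is light with probability at least $1-1/p$.

When there are at most $M$ classes, at most $2^p/p$ light points lie in classes with fewer than $2^p/(pM)$ light points. So with probability $1-o(1)$, the set $\mathcal A$ of light points in the class of $x^*$ satisfies
$$|\mathcal A|\ge2^p/(pM).$$
Condition on such a pair $(B,x^*)$.

For $v\in Q$, let $\nu(v)=\#\{x\in\mathcal A:v\in x\mathcal T\}$, and let $\mathcal U=\{v:\nu(v)>0\}$. Then $\sum_v\nu(v)=|\mathcal A||\mathcal T|$, and
$$\sum_v\nu(v)^2=\sum_{x,x'\in\mathcal A}\rho(xx')\le|\mathcal A|\big(|\mathcal T|+p\,\ell^d|\mathcal T|^2\big).$$
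The Cauchy–Schwarz inequality gives
$$|\mathcal U|\ge\frac{|\mathcal A|}{1/|\mathcal T|+p\,\ell^d}\ge\frac{2^p}{p(1+pM\ell^d)}=2^pe^{-o(p)}.\tag{8}$$

**Stage 3: Concentration.** Let $f(\sigma)$ be the Hamming distance from $\sigma$ to $\mathcal U$. The bounded differences inequality bounds each tail of $f-\mathbb Ef$ at distance $r$ by $e^{-2r^2/p}$. The lower tail and (8) give $\mathbb Ef=o(p)$. The upper tail then gives $f(\sigma)\le\varepsilon^2p$ with probability $1-o(1)$.

On this event there are $x\in\mathcal A$ and $w\in\mathcal T$ such that $\sigma x$ and $w$ differ in at most $\varepsilon^2p$ coordinates. Thus
$$g\cdot x=a\cdot(\sigma x)\ge a\cdot w-2\sqrt{\varepsilon^2p}\,\|a\|_2\ge(t-4\varepsilon)p.$$
The same argument applied to $-\sigma$ gives $x'\in\mathcal A$ with $g\cdot x'\le-(t-4\varepsilon)p$. Since $x\sim x'$,
$$b\cdot(x-x')\ge(2t-8\varepsilon)p-\ell\|\lambda\|_1.$$
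Both points lie in the class of $x^*$. Lemma A.1 with $\delta=1/p$ completes the proof, on taking $\varepsilon<\eta/8$. ∎

### A.4 Proof of Theorem 4.1

Let $\mathcal E$ be the event that $|\hat C|\ge(\sqrt{8/\pi}-\eta)p-18\,d\log p$. Suppose, for a contradiction, that for some $c>0$ and infinitely many $p$,
$$\mathbb P(\mathcal E)\le1-2\alpha-c.\tag{9}$$

If $d<\sqrt p$, the partition in (7) has $\log M=o(p)$. Apply Theorem 3.2 conditionally on $B$, with $u(x)=\lambda\cdot Bx$, $\delta=1/p$ and $y=\log p$. This contradicts (9) for large $p$. We may therefore assume that $d\ge\sqrt p$.

**Stage 1: Embedding LWE samples in the low-order digits.** Set
$$q=\lceil p^2/s\rceil,\qquad n=\Big\lfloor\frac{d\log p}{\log q}\Big\rfloor.$$
For large $p$ we have $p^{1/3}\le n\le d/2$. In particular, $p$ and $q$ are polynomial in $n$.

Draw the following matrices independently:

- $W\in\{0,\dots,q-1\}^{n\times p}$ and $V\in\{0,\dots,q-1\}^{n\times(d-n)}$, both uniform;
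- $J\in[0,1/q)^{n\times p}$, uniform;
- $E\in\mathbb R^{(d-n)\times p}$, with independent $\mathcal N(0,n/q^2)$ entries;
- $\Gamma\in\mathbb R^{d\times p}$, with independent $\mathcal N(0,1)$ entries.

Define
$$\Xi=\begin{pmatrix}J\\E\end{pmatrix},\qquad U=\frac1q\begin{pmatrix}W\\V^\top W\end{pmatrix}+\Xi\ \bmod 1,\qquad \tilde B=\frac{\lfloor p^3\Gamma\rfloor+U}{p^3},$$
where $U$ has entries in $[0,1)$ and the floor is taken entrywise. We call this the *LWE case*. In the *uniform case*, the last $d-n$ rows of $U$ are replaced by independent uniform variables.

In the uniform case, all entries of $U$ are independent and uniform on $[0,1)$. The entries of $\tilde B$ are then independent. Their density is obtained by averaging $\varphi$ over consecutive intervals of length $p^{-3}$, so its $L^1$ distance from $\varphi$ is at most $p^{-3}\int|\varphi'|\le p^{-3}$. Hence, in the uniform case,
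$$\mathrm{TV}\big(\text{law of }\tilde B,\ \text{law of }B\big)\le dp\cdot p^{-3}\le1/p.\tag{10}$$

**Stage 2: The trial distinguishes few classes in the LWE case.** With probability tending to one, $\max|\Gamma_{ij}|\le p$ and $\max|\Xi_{ij}|\le p/q$. Condition on matrices with these properties. For every $x\in Q$ we then have $\|\Xi x\|_\infty\le p^2/q\le s$.

Partition $Q$ by the value of
$$k(x):=p^3\tilde Bx-\Xi x.$$
Because $x$ is an integer vector,
$$k(x)\equiv\frac1q\begin{pmatrix}Wx\\V^\top Wx\end{pmatrix}\pmod 1.$$
The fractional part of $k(x)$ is thus determined by $Wx\bmod q$, and takes at most $q^n$ values.

We also have $\|k(x)\|_\infty\le p(p^4+1)+1\le2p^5$. The integer part therefore takes at most $(4p^5+1)^d\le p^{6d}$ values. So the number $M$ of classes satisfies
$$\log M\le n\log q+6d\log p\le7d\log p.$$

If $k(x)=k(x')$, then $\|\tilde B(x-x')\|_\infty\le2s/p^3$. By (6), each class has total variation diameter at most $1/p$.

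Now draw $g$ and $x^*$ independently of these matrices, and run the procedure on
$$\tilde B,\qquad b=\tilde B^\top\lambda+g,\qquad R\sim\mathcal N(\tilde Bx^*,s^2I_d).\tag{11}$$
The procedure is valid on every instance. Theorem 3.2 therefore applies with $u(x)=\lambda\cdot\tilde Bx$, $\delta=1/p$ and $y=\log p$. Since $7\sqrt{2\pi}<18$, we obtain
$$\mathbb P(\mathcal E)\ge1-2\alpha-o(1)\qquad\text{in the LWE case.}\tag{12}$$

**Stage 3: Constructing a distinguisher.** Given $W$ and the last $d-n$ rows of $U$, the distinguisher samples $J$, $\Gamma$, $g$, $x^*$ and the trial noise. It runs the procedure on (11) and accepts if $\mathcal E$ occurs. It does not need $V$ or $E$.

All of this can be done with polynomially many bits of precision. Each quantity that is rounded has a density bounded by $q\cdot\mathrm{poly}(p)$ and is polynomially bounded with high probability. Polynomially many additional bits therefore make every rounding correct with probability $1-o(1)$.

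By (9) and (10), the acceptance probability in the uniform case is at most $1-2\alpha-c+o(1)$. By (12), the advantage is at least $c/2$ for infinitely many $p$.

Replace the $d-n$ LWE rows by uniform rows, one at a time. Some replacement changes the acceptance probability by at least $c/(2p)\ge c/(2n^3)$. Given $W$, all the other rows can be simulated, using fresh secrets where needed. This gives a polynomial-size distinguisher for a single LWE secret with $m=p\le n^3$ samples, for infinitely many $n$. That contradicts Assumption 4.1.

If $1/s$ and the size of the procedure are quasi-polynomial, the case $d<\sqrt p$ and the bound $n\ge p^{1/3}$ are unchanged. The modulus and the distinguisher become quasi-polynomial in $n$, which contradicts the quasi-polynomial version of the assumption. ∎

### A.5 Proof of Corollary 4.1

**(1)** The bound (5) holds for every $d$. Here $s^d=e^{-(1+o(1))p}$ and $z^d=e^{o(p)}$. The probability that some $x\ne x^*$ survives is therefore at most $2^p(zs)^d\to0$. The correct specification survives with probability at least $1-\alpha/2$. The lower bound is Theorem 4.1 with $\eta=\varepsilon$.

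**(2)** Here $d\log p=o(p)$ and $(d/p)\log(1/s)\to\kappa$, so Theorem 3.1 gives the unrestricted optimum. Since $1/s$ is quasi-polynomial, Theorem 4.1 gives the lower bound $(\sqrt{8/\pi}-\eta)p$ for efficient procedures, for every $\eta>0$. Linear Correction, widened by an exponentially small allowance for rounding, is valid and efficient. Its length is $2\|g\|_1+O(1)=(2t(0)+o_P(1))p$. ∎
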